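# Lattice Influence Maximization with Several Budgets per Category

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice influence maximization with partitioned budgets asks for a discrete mix of marketing strategies of largest influence spread, where the strategies are divided into categories and each category has one budget. We study what happens when a category has $r$ linear budgets, and when the response of a user to a strategy may decline with overexposure. We work in the triggering model with independent strategy activation. For every fixed $r$ and $\varepsilon>0$, and arbitrary tabulated response curves, we give a randomized polynomial-time $(\rho-\varepsilon)$-approximation, where
$$\rho=1-e^{-e/(e+1)}=0.5186\ldots$$
For every $r\ge3$, with costs written in binary, a $(\rho+\varepsilon)$-approximation is NP-hard, even for plain seed selection. Three budgets are needed for this: two budgets admit ratio $0.52$ when the curves are nondecreasing, and one budget admits ratio $0.536$ for arbitrary curves. For one unit-cost budget per category and concave curves, we obtain the optimal ratio $1-1/e-\varepsilon$ without assuming monotonicity.

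**Keywords:** lattice influence maximization, partitioned budgets, advertising wear-out, hardness of approximation

## 1 Introduction

Influence maximization looks for seed users from whom a cascade reaches as much of a social network as possible [14]. In lattice influence maximization (LIM), studied by Chen, Wu and Yu [6], a company instead chooses a discrete amount of each of $d$ marketing strategies, and users become seeds at random in response. These authors also introduce the version with partitioned budgets (LIM-PB), in which each category of strategies has its own budget. They reduce it to submodular maximization over a partition matroid and give a scalable $(1/2-\varepsilon)$-approximation. The same reduction and continuous greedy [3] give $1-1/e-\varepsilon$ in polynomial time.

The reduction rests on two assumptions. The first is that a category has a single resource, which all its strategies consume at the same rate. A regional office, however, may be limited in money, in staff time and in the number of events. The second is that the response to a strategy is nondecreasing and concave. This excludes wear-out, where repeating a message eventually lowers adoption. We ask how well LIM-PB can be approximated without these assumptions.

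One might expect the answer $1-1/e$. That is the threshold for one category with any fixed number of budgets [5,15], and for any number of categories under the assumptions of [6]. We show that the combination has a different threshold, $\rho=1-e^{-e/(e+1)}$. It is reached at three budgets per category and stays the same for every larger fixed number.

One mechanism explains the constant. An expensive campaign leaves a residual budget that may fit only one combination of cheap campaigns. An algorithm that keeps the expensive campaign pays a factor $1-1/e$ inside the category, on top of the usual loss across categories. An algorithm that drops it can blend many combinations and avoid the inner loss. The best compromise keeps the expensive campaign with probability $e/(e+1)$.

In summary, we prove the following under independent strategy activation, for fixed $r$ and any number of categories.

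| Budgets per category | Response curves | Ratio achieved | NP-hard ratio |
|---|---|---|---|
| $r\ge3$ | arbitrary | $\rho-\varepsilon$ (Theorem 1) | $\rho+\varepsilon$, even for seed selection (Theorem 2) |
| $r=2$ | nondecreasing | $0.52$ (Theorem 3) | $1-1/e+\varepsilon$ [11] |
| $r=1$ | arbitrary | $0.536$ (Theorem 3) | $1-1/e+\varepsilon$ [11] |
| $r=1$, unit costs | concave, possibly non-monotone | $1-1/e-\varepsilon$ (Theorem 4) | $1-1/e+\varepsilon$ [11] |

The ratio $\rho-\varepsilon$ also holds if a fixed number of further budgets is shared by all categories (Theorem 5). Our algorithms solve linear programs whose size is a polynomial of high degree. They determine what is achievable in polynomial time, and are not meant to be scalable.

### 1.1 Related Work

Marketing strategy mixes go back to Kempe et al. [14], and reverse reachable sets to Borgs et al. [2]. Chen, Zhang and Zhao [7] use a concave upper bound on the spread for continuous mixes with nondecreasing concave curves. Alon et al. [1] and Soma et al. [18] treat nondecreasing responses without diminishing returns under one total budget.

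Kulik et al. [15] obtain $1-1/e-\varepsilon$ for monotone submodular maximization under a fixed total number of knapsack constraints, and Chekuri et al. [5] add a matroid constraint. We borrow the idea of enumerating large items and rounding small ones. Their algorithms do not apply directly, because our total number of constraints grows with the number of categories.

For maximum coverage with one cost per set, group budgets and a total budget, Chekuri and Kumar [4] give ratio $1/12$, and Farbstein and Levin [10] give $1/5$. See [16] for further results on this problem. Fairstein et al. [9] obtain $1-1/e-\varepsilon$ for one-dimensional bins when an item has the same size in every bin. Fleischer et al. [13] use configuration linear programs for separate packing constraints with additive profits.

For $r\ge2$, the best ratio we can derive from earlier work is $1-e^{-(1-1/e)}-\varepsilon\approx0.468$. It comes from continuous greedy [3] with an approximate oracle for each category (compare footnote 5 of [9]). Our hardness proof composes two copies of Feige's coverage instance [11], in the form stated by Ezra et al. [8].

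## 2 Model and Problem Definition

The network is a directed graph on a set $V$ of $n$ nodes. In the triggering model, each node independently draws a set of in-neighbors, which we assume takes polynomial time. The edges from these in-neighbors are *live*. A node becomes active if a seed reaches it along live edges. A *reverse reachable (RR) set* $R$ consists of the nodes that reach a uniformly random root along live edges.

We scale the granularity of the lattice to one, so a strategy mix is a vector $\mathbf x\in\{0,\dots,b\}^d$. For each node $v$ and strategy $j$, the input lists the values of a *response curve* $q_{v,j}:\{0,\dots,b\}\to[0,1]$, with $q_{v,j}(0)=0$. Under *independent strategy activation*, strategy $j$ makes $v$ a seed with probability $q_{v,j}(x_j)$, independently over all pairs $(v,j)$. The root is active exactly when $R$ contains a seed. Hence, as in [6], the influence spread is
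$$g(\mathbf x)=n\,\mathbb E_R\Big[1-\prod_{v\in R}\prod_{j}\big(1-q_{v,j}(x_j)\big)\Big].\tag{1}$$

**Definition 1 ($r$-LIM-PB).** The strategies are partitioned into categories $C_1,\dots,C_\lambda$. Strategy $j$ has a rational cost vector $\mathbf c_j\in\mathbb R_{\ge0}^r$, and category $i$ has a rational budget vector $\mathbf k_i\in\mathbb R_{\ge0}^r$. The task is to maximize $g(\mathbf x)$ subject to $\sum_{j\in C_i}x_j\mathbf c_j\le\mathbf k_i$ for all $i$. We write $\mathit{OPT}$ for the optimum.

Vector inequalities are coordinatewise. The constraint in [6] is the case $r=1$ with unit costs.

With wear-out, $g$ need not be monotone or submodular, even for concave curves. Take one user and two strategies, with curves $(0,1,0)$ and $(0,1,1)$. Raising $x_2$ from $0$ to $1$ gains nothing when $x_1=1$, but gains $1$ when $x_1=2$.

By an *$a$-approximation* we mean a randomized algorithm that returns a feasible mix, whose spread is at least $a\cdot\mathit{OPT}$ with probability at least $1-2^{-\ell}$. It runs in time polynomial in $\ell$ and the input size. We take $1/\varepsilon\ge10$ to be a fixed integer. Losses of $O(\varepsilon)$ are absorbed by rescaling $\varepsilon$.

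We write $\gamma=1-1/e$ and use two consequences of concavity in $a$. For $a,p_i\in[0,1]$ and $z\ge0$,
$$1-e^{-az}\ge a(1-e^{-z}),\qquad 1-\prod_i(1-ap_i)\ge a\Big(1-\prod_i(1-p_i)\Big).\tag{2}$$

## 3 An Approximation Algorithm for $r$-LIM-PB

### 3.1 From Reverse Reachable Sets to Coverage

We discard the strategies that consume a resource with zero budget, and rescale so that every budget vector is $\mathbf 1$. An *item* is a pair $(j,x)$ with $1\le x\le b$ whose cost $x\mathbf c_j$ is at most $\mathbf 1$. A set $S$ of items is *feasible* if it respects the budgets and has at most one item per strategy. Feasible sets $S$ correspond to feasible mixes $\mathbf x^S$.

**Lemma 1.** *In polynomial time one can construct a set $U$, a subset of $U$ covered by each item, and a number $\omega\ge0$, with the following property. Let $f(S)$ be $\omega$ times the number of elements covered by $S$. With probability at least $1-2^{-\ell-1}$, every feasible $S$ satisfies $|f(S)-g(\mathbf x^S)|\le\varepsilon\,\mathit{OPT}$. If the curves are nondecreasing, then $(j,x)$ covers everything that $(j,x')$ covers whenever $x\ge x'$.*

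*Proof.* An element is an RR set $R$ together with independent uniform thresholds $\xi_{v,j}\in[0,1)$. Item $(j,x)$ covers it if $\xi_{v,j}<q_{v,j}(x)$ for some $v\in R$. This gives the last claim. By (1), a feasible $S$ covers a random element with probability $g(\mathbf x^S)/n$.

Let $\bar q_{v,j}$ be the largest value of $q_{v,j}(x)$ over items $(j,x)$, or zero if there are none. Let $\mathcal E$ be the event that $\xi_{v,j}<\bar q_{v,j}$ for some pair. Nothing is covered outside $\mathcal E$. Since single items are feasible, $\bar q_{v,j}\le\mathit{OPT}$, and so $\Pr[\mathcal E]\le nd\,\mathit{OPT}$. The case $\Pr[\mathcal E]=0$ is trivial.

Draw the elements of $U$ independently conditioned on $\mathcal E$. This is done by first drawing the earliest pair that witnesses $\mathcal E$. Put $\omega=n\Pr[\mathcal E]/|U|$. Then $f(S)$ is an average of independent variables in $[0,n^2d\,\mathit{OPT}]$ with mean $g(\mathbf x^S)$. Hoeffding's inequality and a union bound over $(b+1)^d$ mixes show that polynomially many elements suffice. ∎

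Let $f^*$ be the maximum of $f$ over feasible sets. It now suffices to sample a feasible $S$ with $\mathbb Ef(S)\ge af^*$. Indeed, each sample then has $f(S)\ge(a-\varepsilon)f^*$ with probability at least $\varepsilon$, and we keep the best of $O(\ell/\varepsilon)$ samples.

### 3.2 Plans and the Linear Program

Put $\eta=\varepsilon^3/(4r)$. The next lemma says that small random costs rarely interfere with coverage.

**Lemma 2.** *Let $Z_1,Z_2,\dots$ be finitely many independent random objects. Suppose $Z_j$ determines an event $A_j$ and a vector $\mathbf C_j\in\mathbb R^r$ with $\mathbf 0\le\mathbf C_j\le\eta\mathbf v$. If $\sum_j\mathbb E\mathbf C_j\le(1-\varepsilon)\mathbf v$, then*
$$\Pr\Big[\text{some }A_j\text{ occurs and }\sum_j\mathbf C_j\le\mathbf v\Big]\ge(1-2\varepsilon)\Pr[\text{some }A_j\text{ occurs}].$$

*Proof.* Let $F$ be the event that $\sum_j\mathbf C_j\not\le\mathbf v$, and condition on any one $Z_j$. Overflow in coordinate $s$ requires $v_s>0$, and requires the sum of the other terms to exceed its mean by $\varepsilon v_s/2$. That sum has variance at most $\eta v_s^2$. Chebyshev's inequality gives $\Pr[F\mid Z_j]\le4r\eta/\varepsilon^2=\varepsilon$. With $P=\sum_j\Pr[A_j]$, it follows that
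$$\Pr\Big[F\cap\bigcup_jA_j\Big]\le\varepsilon\min(1,P)\le2\varepsilon(1-e^{-P})\le2\varepsilon\Pr\Big[\bigcup_jA_j\Big].\qquad∎$$

**Plans.** Let $B$ be a feasible set of items of one category, and let $\mathbf w(B)=\mathbf 1-\mathbf c(B)$ be its residual budget. For a nonnegative vector $y$ on the items of the category, let $\mathbf c(y)$ be its cost, and let $y(u)$ be its total mass on the items covering $u$. We call $(B,y)$ a *plan* if:

- **(P1)** $\mathbf c(y)\le\mathbf w(B)$;
- **(P2)** every item in the support of $y$ costs at most $\eta\,\mathbf w(B)$;
- **(P3)** $y$ has total mass at most one on each strategy, and none on the strategies used by $B$.

A plan is *fine* if (P2) holds with $\eta/20$ in place of $\eta$. For fixed $B$, the admissible vectors $y$ form a convex set. Also, $(\emptyset,y)$ is a plan whenever $(B,y)$ is.

Let $\alpha_u(B)$ be $1$ if $B$ covers $u$ and $0$ otherwise. Define
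$$\operatorname{cov}_u(B,y)=1-(1-\alpha_u(B))\,e^{-y(u)}.$$

**Lemma 3.** *Given a plan $(B,y)$, one can sample a feasible set in its category that covers each $u$ with probability at least $(1-3\varepsilon)\operatorname{cov}_u(B,y)$. For nondecreasing curves, (P3) is not needed.*

*Proof.* Each strategy independently picks at most one of its items, choosing item $a$ with probability $(1-\varepsilon)y_a$. Return $B$ together with the picks if they fit in $\mathbf w(B)$, and $B$ alone otherwise. The picks cover $u$ with probability at least $1-e^{-(1-\varepsilon)y(u)}$. Now apply (2), and Lemma 2 with $\mathbf v=\mathbf w(B)$.

For nondecreasing curves, instead pick each item independently with probability $1-e^{-(1-\varepsilon)y_a}$. The same analysis applies. At the end, keep only the highest level of each strategy, which loses no coverage. ∎

Accordingly, we do not require (P3) of the plans used for rounding when the curves are nondecreasing.

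**The relaxation.** We first show that an optimal solution is close to one made of fine plans with bounded $|B|$.

**Lemma 4.** *There is a constant $L=L(r,\varepsilon)$ with the following property. Every finite set $O$ of objects with nonnegative cost vectors and $\mathbf c(O)\le\mathbf 1$ has a random subset $B\sqcup S$ that contains each object with probability at least $1-\varepsilon$. Moreover $|B|\le L$, and every object of $S$ costs at most $\frac{\eta}{20}\big(\mathbf 1-\mathbf c(B\cup S)\big)$.*

*Proof.* Put $M=\lceil20/\eta\rceil$, $K=rM/\varepsilon$ and $L=rK$. If $|O|\le K$, take $B=O$ and $S=\emptyset$.

Otherwise let $T_s$ consist of the $K$ objects most expensive in resource $s$. Delete a uniformly random $M$-subset of each $T_s$. Let $B$ be what remains of $\bigcup_sT_s$, and let $S=O\setminus\bigcup_sT_s$. An object is deleted with probability at most $rM/K=\varepsilon$. In resource $s$, the deletions free at least $M$ times the cost of any object of $S$. ∎

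For each category $i$, our program chooses a probability distribution $(z_B)$ on its feasible sets of size at most $L$. It also chooses vectors $y_B$ such that each $(B,y_B)$ is a fine plan. Define
$$s_u(B)=(1-\alpha_u(B))\min\{1,y_B(u)\},\qquad \chi_{i,u}=\sum_Bz_B\big(\alpha_u(B)+s_u(B)\big).$$
The objective is to maximize
$$\omega\sum_{u\in U}\min\Big\{1,\sum_i\chi_{i,u}\Big\}.\tag{LP}$$
In the variables $z_B$ and $z_By_B$, with auxiliary variables for the minima, this is a linear program of polynomial size.

Apply Lemma 4 in each category of a maximizer of $f$. Each covered element stays covered with probability at least $1-\varepsilon$, and each resulting pair $(B,\mathbf 1_S)$ is a fine plan. So the value of (LP) is at least $(1-\varepsilon)f^*$.

Say that a random plan for category $i$ has *rate $\theta$* if
$$\mathbb E\operatorname{cov}_u\ge1-e^{-\theta\chi_{i,u}}\qquad\text{for all }u\in U.$$

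**Lemma 5.** *Suppose every category independently draws a plan of rate $\theta$ and applies Lemma 3. Then the union is feasible, and its expected value is at least $(1-3\varepsilon)(1-e^{-\theta})$ times the objective of (LP).*

*Proof.* By independence and (2), element $u$ is covered with probability at least
$$(1-3\varepsilon)\big(1-e^{-\theta\sum_i\chi_{i,u}}\big)\ge(1-3\varepsilon)(1-e^{-\theta})\min\Big\{1,\sum_i\chi_{i,u}\Big\}.\qquad∎$$

### 3.3 Algorithm Keep-or-Pool

Drawing $B$ from $z$ and using $(B,y_B)$ guarantees only rate $\gamma$, which corresponds to the ratio $0.468$. We improve on this by sometimes giving up $B$ and pooling all the vectors $y_B$.

> **Algorithm 1: Keep-or-Pool**
> 1. Build the coverage instance of Lemma 1 and solve (LP).
> 2. In each category, independently:
>    - with probability $e/(e+1)$, draw $B$ from $z$ and take the plan $(B,y_B)$;
>    - otherwise take the plan $(\emptyset,\bar y)$, where $\bar y=\sum_Bz_By_B$.
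> 3. Apply Lemma 3 to each plan and take the union.
> 4. Repeat steps 2 and 3 $O(\ell/\varepsilon)$ times, and return the mix with the largest value of $f$.

We state the analysis with a scaling factor $\mu$, which is needed in Section 5.

**Lemma 6.** *Suppose $(\emptyset,\mu\bar y)$ is a plan, $0<\theta<1$, $(1-\theta)\mu\ge\theta/e$ and $\mu\le e\theta$. Take $(B,y_B)$ with $B\sim z$ with probability $\theta$, and $(\emptyset,\mu\bar y)$ otherwise. This random plan has rate $\theta$.*

*Proof.* Fix $u$, and let $\alpha$ and $s$ be the means of $\alpha_u(B)$ and $s_u(B)$ under $z$. By (2), $\operatorname{cov}_u(B,y_B)\ge\alpha_u(B)+\gamma s_u(B)$. Also $\bar y(u)\ge s$. Hence
$$\mathbb E\operatorname{cov}_u\ge\theta\alpha+H(s),\qquad H(s)=\theta\gamma s+(1-\theta)(1-e^{-\mu s}).$$
Since $\gamma+1/e=1$, convexity of the exponential gives
$$H'(s)\ge\theta\Big(\gamma+\frac1e\,e^{-\mu s}\Big)\ge\theta e^{-\mu s/e}\ge\theta e^{-\theta s}.$$
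As $H(0)=0$, we get $H(s)\ge1-e^{-\theta s}$. Finally, $\theta\alpha+1-e^{-\theta s}\ge1-e^{-\theta(\alpha+s)}$. ∎

**Theorem 1.** *Under independent strategy activation with arbitrary response curves, $r$-LIM-PB has a $(\rho-\varepsilon)$-approximation for all fixed $r\ge1$ and $\varepsilon>0$.*

*Proof.* The pair $(\emptyset,\bar y)$ is a plan by convexity. Lemma 6 applies with $\mu=1$ and $\theta=e/(e+1)$, because $1-\theta=\theta/e$ and $e\theta>1$. Lemmas 1 and 5 finish the proof. ∎

## 4 Hardness with Three Budgets

We use the following form of Feige's theorem.

**Proposition 1 ([11]; [8, Proposition 3.2]).** *Fix $M>1$ and $0<\varepsilon<1/e$. Given an integer $k$ and sets $A_1,\dots,A_D\subseteq U$, each of size $|U|/k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the sets cover $U$.*
- *No: for every $\beta\le M$, any $\beta k$ of the sets cover at most a $1-e^{-\beta}+\varepsilon$ fraction of $U$.*

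We take $M=\ln(1/\varepsilon)$, so that the bound in the No case holds for all $\beta\ge0$. We may assume $k\ge1/\varepsilon$, since smaller $k$ can be handled by enumeration.

**Theorem 2.** *For every $r\ge3$ and $\varepsilon>0$, it is NP-hard to approximate $r$-LIM-PB within $\rho+\varepsilon$, with costs written in binary. This holds even if $b=1$, each strategy deterministically seeds one user of its own, every edge is always live, and one of the budgets has unit costs.*

*Proof.* It suffices to treat $r=3$. Let $\theta=e/(e+1)$.

**Budgets.** There are $k$ identical categories. Each has a *lead* strategy $l$ for every $l\in[D]$, and a *follower* strategy $(l,a)$ for every $l,a\in[D]$. Put $Q=k+1$ and $W=3kQ^D$. The costs and budgets are as follows.

| | Resource 1 | Resource 2 | Resource 3 |
|---|---|---|---|
| Lead $l$ | $1$ | $W-kQ^l$ | $W-kQ^{D-l}$ |
| Follower $(l,a)$ | $1$ | $Q^l$ | $Q^{D-l}$ |
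| Budget | $k+1$ | $W$ | $W$ |

A lead uses at least $2W/3$ of resource 2, so a category selects at most one. If it selects lead $l$, then resource 2 excludes all followers $(l',a)$ with $l'>l$, and resource 3 excludes those with $l'<l$. It can add any $k$ followers of the form $(l,a)$, and no more. A category without a lead selects at most $k+1$ followers.

**Network.** There are two layers of targets, indexed by $U$ and by $U\times U$. Each strategy seeds a user of its own. The user of lead $l$ has edges to $A_l$ in the first layer. The user of follower $(l,a)$ has edges to $A_l\times A_a$ in the second.

Replicate the targets, uniformly within each layer, so that two conditions hold. First, the second layer holds a fraction of all targets that is within $\varepsilon$ of $\theta$. Second, the total number $N$ of targets is at least $d/\varepsilon$. The instance has polynomial size.

**The Yes case.** Let $A_{l_1},\dots,A_{l_k}$ cover $U$. Category $i$ selects lead $l_i$ and followers $(l_i,l_1),\dots,(l_i,l_k)$. This is feasible and reaches every target, so $\mathit{OPT}\ge N$.

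**The No case.** Take a feasible mix in which $tk$ categories select a lead. It reaches at most a $1-e^{-t}+\varepsilon$ fraction of the first layer.

For $u\in U$, let $T(u)$ be the set of indices $l$ such that some selected follower $(l,a)$ has $u\in A_a$. In the row $U\times\{u\}$, the mix reaches exactly $\bigcup_{l\in T(u)}A_l\times\{u\}$. This is at most a $1-e^{-|T(u)|/k}+\varepsilon$ fraction of the row.

Let $u$ be uniform. A category with lead $l$ can contribute only the index $l$ to $T(u)$. It has at most $k$ followers, so it does so with probability at most $\gamma+\varepsilon$. A category without a lead contributes at most $(k+1)/k\le1+\varepsilon$ indices in expectation, because $\Pr[u\in A_a]=1/k$. Therefore
$$\mathbb E|T(u)|/k\le t\gamma+(1-t)+\varepsilon=1-t/e+\varepsilon.$$
By Jensen's inequality, the mix reaches at most a $1-e^{-(1-t/e)}+2\varepsilon$ fraction of the second layer.

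Since $1-\theta=\theta/e$, we have $(1-\theta)t+\theta(1-t/e)=\theta$ for every $t$. A second use of Jensen's inequality gives
$$(1-\theta)(1-e^{-t})+\theta\big(1-e^{-(1-t/e)}\big)\le1-e^{-\theta}=\rho.$$
The error in the layer sizes adds at most $\varepsilon N$, and so do the seeds themselves. Thus $\mathit{OPT}\le(\rho+4\varepsilon)N$. Rescaling $\varepsilon$ completes the proof. ∎

Both proofs work with explicit set systems. So $\rho$ is also the exact threshold for maximum coverage in which the sets are partitioned into groups and each group has $r$ knapsack constraints, for every fixed $r\ge3$.

## 5 Other Budget Structures

### 5.1 One or Two Budgets per Category

In Theorem 2, two resources make the residual budgets incomparable, and a third limits pooling. With fewer resources, one of these obstacles disappears. When residual budgets are ordered, we move fractional mass from small residuals to large ones, in the spirit of the shifting technique of [12].

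Fix a category. Split the distribution $z$ into a *low* half and a *high* half, each of probability $1/2$, dividing one atom if necessary. Let $\bar y_0$ and $\bar y_1$ be the conditional means of $y_B$ on the low and the high half.

**Lemma 7.** *Suppose that for each high $B$ we are given a plan $(B,t_B)$ with $t_B\le\bar y_0$. Suppose also that the conditional mean of $t_B$ on the high half is at least $0.956\,\bar y_0$. Then one can sample a plan of rate $0.77$.*

*Proof.* Put $p=0.385$ and $\kappa=1-e^{p-1}$. We choose the plan as follows.

- With probability $p$, draw a low $B$ and take $(B,y_B)$.
- With probability $p$, draw a high $B$ and take $(B,(1-p)y_B+pt_B)$.
- With probability $1-2p$, take $(\emptyset,\bar y_1)$.

Fix $u$. Let $\alpha_0,s_0$ and $\alpha_1,s_1$ be the conditional means of $\alpha_u(B),s_u(B)$ on the two halves. For high $B$ let $\phi_B=t_B(u)/\bar y_0(u)\in[0,1]$, reading $0/0$ as $1$. The mean of $\phi_B$ is at least $0.956$, and $t_B(u)\ge\phi_Bs_0$. By (2), a plan of the second kind has
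$$\begin{aligned}\operatorname{cov}_u&\ge1-e^{-p\phi_Bs_0}\big(1-\alpha_u(B)-\kappa s_u(B)\big)\\&\ge\phi_B(1-e^{-ps_0})+e^{-ps_0}\big(\alpha_u(B)+\kappa s_u(B)\big).\end{aligned}$$
Add the three cases, and multiply some nonnegative terms by $e^{-ps_0}\le1$. This gives
$$\begin{aligned}\mathbb E\operatorname{cov}_u\ge{}&p\gamma s_0+0.956\,p\,(1-e^{-ps_0})\\&+e^{-ps_0}\big[p(\alpha_0+\alpha_1)+p\kappa s_1+(1-2p)(1-e^{-s_1})\big].\end{aligned}$$
The first line is at least $1-e^{-ps_0}$, since $ps_0\ge1-e^{-ps_0}$ and $0.956\,p>1/e$. Appendix A verifies that
$$p\kappa s+(1-2p)(1-e^{-s})\ge1-e^{-ps}\qquad(0\le s\le1).\tag{3}$$
So the bracket is at least $1-e^{-p(\alpha_0+\alpha_1+s_1)}$. Altogether,
$$\mathbb E\operatorname{cov}_u\ge1-e^{-p(\alpha_0+s_0+\alpha_1+s_1)}=1-e^{-2p\chi_{i,u}}.\qquad∎$$

**Theorem 3.** *Under independent strategy activation:*

*(a) $2$-LIM-PB with nondecreasing curves has a $0.52$-approximation;*

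*(b) $1$-LIM-PB with arbitrary curves has a $0.536$-approximation.*

*Proof.* (a) Recall that (P3) is not required here. We show that every category admits rate $0.735$. This suffices by Lemma 5, since $1-e^{-0.735}>0.5204$.

Suppose first that $\mathbb E\,\mathbf w(B)\le0.98\cdot\mathbf 1$. Then $(\emptyset,\bar y/0.98)$ is a plan. Lemma 6 applies with $\mu=1/0.98$ and $\theta=0.735$, because $0.265/0.98>0.2704>0.735/e$.

Otherwise we may assume $\mathbb Ew_1(B)>0.98$. Form the halves by sorting on $w_2(B)$. Since $w_1\le1$, its mean on the high half is at least $0.96$. For high $B$, let $\tau_B=w_1(B)$ if $w_1(B)\ge1/20$, and $\tau_B=0$ otherwise. Put $t_B=\tau_B\bar y_0$.

In resource 2, conditions (P1) and (P2) follow from the sorting. In resource 1, (P1) holds because $c_1(\bar y_0)\le1$. Condition (P2) holds there because items in fine plans cost at most $\eta/20$, which is at most $\eta w_1(B)$ when $\tau_B>0$. Finally, $1-\tau_B\le(1-w_1(B))/0.95$, so the mean of $\tau_B$ is at least $1-0.04/0.95>0.956$. Lemma 7 now applies.

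(b) Under wear-out, moved mass may conflict with a strategy that $B$ already uses. Appendix A strengthens (LP), keeping its value at least $(1-\varepsilon)f^*$, so that the solution has the following property:

$(*)$ Each strategy either has no mass in any $y_B$, or is used by $B\sim z$ with probability at most $1/50$.

Form the halves by sorting on the residual budget. For high $B$, obtain $t_B$ from $\bar y_0$ by deleting the strategies that $B$ uses. By the sorting, $(B,t_B)$ is a plan. By $(*)$, a strategy in the support of $\bar y_0$ is deleted with conditional probability at most $0.04$. Lemmas 5 and 7 give the result, since $1-e^{-0.77}>0.5369$. ∎

### 5.2 Concave Curves with Wear-Out

We now return to the budgets of [6], and show that concavity alone preserves the classical ratio.

**Theorem 4.** *Under independent strategy activation with concave, possibly non-monotone curves, $1$-LIM-PB with unit costs has a $(1-1/e-\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

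*Proof.* Here we keep the budgets $k_i$ unscaled and sample only RR sets. For a feasible $\mathbf x$, the quantity averaged in (1), including the factor $n$, is at most $n$ times the expected number of seeds. It is therefore at most $n\,\mathit{OPT}$. As in Lemma 1, polynomially many RR sets estimate all feasible mixes within $\varepsilon\,\mathit{OPT}$.

At level $x$, strategy $j$ places a seed in $R$, or *hits* $R$, with probability
$$q_{R,j}(x)=1-\prod_{v\in R}(1-q_{v,j}(x)).$$
Extend each $q_{v,j}$ piecewise linearly. Then $q_{v,j}(ax)\ge aq_{v,j}(x)$ for $a\in[0,1]$. By (2), the same inequality holds for $q_{R,j}$.

**Relaxation.** Call category $i$ *small* if $k_i\le4\varepsilon^{-6}$, and *large* otherwise. A small category has polynomially many feasible mixes. The program chooses a distribution over them, and $\chi_{i,R}$ is the resulting probability of hitting $R$. For a large category, the program chooses the distribution of a level $X_j$ for each strategy, subject to $\sum_{j\in C_i}\mathbb EX_j\le k_i$. Here $\chi_{i,R}=\sum_{j\in C_i}\mathbb Eq_{R,j}(X_j)$.

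We maximize $n$ times the average of $\min\{1,\sum_i\chi_{i,R}\}$ over the sampled $R$. This is a linear program, and by the union bound it is a relaxation.

**Rounding.** A small category samples from its distribution. A large category draws independent levels $Y_j$, defined as follows. Let $\bar x=\mathbb EX_j$ and $M=\varepsilon^{-2}$.

- If $\bar x\ge1/\varepsilon$, let $Y_j=\lfloor(1-\varepsilon)\bar x\rfloor\ge(1-2\varepsilon)\bar x$. Concavity gives $q_{v,j}(Y_j)\ge(1-2\varepsilon)\mathbb Eq_{v,j}(X_j)$ for every $v$.
- Otherwise, for each $x\ge1$, add probability $(1-\varepsilon)\Pr[X_j=x]\cdot x/\min(x,M)$ to the level $\min(x,M)$. These probabilities sum to at most $(1-\varepsilon)(1+\bar x/M)\le1$, and the remainder goes to level $0$. Then $\mathbb Eq_{R,j}(Y_j)\ge(1-\varepsilon)\mathbb Eq_{R,j}(X_j)$.

In both cases $\mathbb EY_j\le(1-\varepsilon)\bar x$ and
$$\mathbb E[1-q_{R,j}(Y_j)]\le\exp\big(-(1-2\varepsilon)\,\mathbb Eq_{R,j}(X_j)\big).$$
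In the first case this uses $1-q_{R,j}\le\exp(-\sum_{v\in R}q_{v,j})$ and $q_{R,j}\le\sum_{v\in R}q_{v,j}$.

If the levels exceed $k_i$, set the whole category to zero. To bound the loss, let $k'$ be $k_i$ minus the levels of the first kind, so that $k'\ge\varepsilon k_i$. The levels of the second kind have total mean at most $(1-\varepsilon)k'$, and each is at most $M\le\eta k'$. Apply Lemma 2 with budget $k'$, assigning cost zero to the levels of the first kind.

It follows that every category hits $R$ with probability at least $(1-4\varepsilon)(1-e^{-\chi_{i,R}})$. The computation of Lemma 5 with $\theta=1$ finishes the proof. ∎

### 5.3 Shared Budgets

A company may also impose totals across categories, as in [4].

**Theorem 5.** *Theorem 1 remains true if a fixed number of further budgets, with nonnegative linear costs, is shared by all strategies.*

*Proof.* By padding, assume there are $r$ shared budgets, scaled to $\mathbf 1$. Discard the items that violate them before applying Lemma 1. Apply Lemma 4 to the categories of a maximizer of $f$, regarded as objects with their shared costs. This gives a solution of value at least $(1-\varepsilon)f^*$ with at most $L$ *heavy* categories, of total shared cost $\mathbf 1-\mathbf v$. Every other category is *light*: its shared cost is at most $\eta\mathbf v/20$.

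Guess the heavy categories and a vector $\mathbf v'$ with $(1-\varepsilon)\mathbf v\le\mathbf v'\le\mathbf v$. Each coordinate can be taken to be zero or one of polynomially many powers of $1-\varepsilon$. Merge the heavy categories into one, which keeps all their budgets and receives the additional budget $\mathbf 1-\mathbf v'$. Give each light category the additional budget $\eta\mathbf v'$. Every category still has a bounded number of budgets, so Section 3 applies to the new instance with correspondingly adjusted constants.

Add to (LP) the constraint that the total expected shared cost of the light plans is at most $\mathbf v'$. Its value is still $(1-O(\varepsilon))f^*$. To see this, convert the solution above into fine plans by Lemma 4, and move probability $\varepsilon$ to the empty plan in each light category.

Steps 2 and 3 of Keep-or-Pool do not increase expected costs. After them, discard each light category independently with probability $\varepsilon$. Return the empty set if the remaining light cost exceeds $\mathbf v'$ in some coordinate. Apply Lemma 2 to the categories, with cost zero for the merged one. Together with (2), it shows that these last steps retain a fraction $1-O(\varepsilon)$ of the expected value. ∎

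## 6 Conclusion and Future Work

Under independent strategy activation, LIM with any fixed number $r\ge3$ of budgets per category has approximation threshold $1-e^{-e/(e+1)}$. The threshold is the same for plain seed selection and for arbitrary response curves.

Several questions remain. The constants in Theorem 3 are not optimized, and we do not determine the thresholds in those two cases. Our linear program uses the coverage structure of RR sets, so we do not know whether $\rho$ is achievable for general submodular objectives given by a value oracle. It would also be useful to obtain the gain from pooling without enumerating the sets $B$, which could lead to a scalable algorithm.

## Appendix A: Remaining Part of the Proof of Theorem 3

**Inequality (3).** We have $p\kappa>0.1768$ and $1-2p=0.23$. For $s\ge0$,
$$1-e^{-s}\ge s-\frac{s^2}2+\frac{s^3}6-\frac{s^4}{24},\qquad 1-e^{-ps}\le ps-\frac{(ps)^2}2+\frac{(ps)^3}6.$$
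So the left side of (3) minus the right side is at least
$$s\,(0.0218-0.0409s+0.0288s^2-0.0096s^3).$$
The cubic has derivative $-0.0121-0.0288(1-s)^2<0$ and equals $0.0001$ at $s=1$. It is therefore positive on $[0,1]$.

**Property $(*)$.** We lift the program, in the spirit of [17]. For category $i$, introduce variables $\chi'_{i,u}\ge0$, and variables $\pi_j\ge0$ with $\sum_{j\in C_i}\pi_j\le L$. For every $J\subseteq C_i$ with $|J|\le50L$, introduce a separate copy of the variables $(z_B,y_B)$, now allowing $|B|\le51L$. In addition to the constraints of (LP), this copy must satisfy:

- no $y_B$ has mass on a strategy of $J$;
- for $j\notin J$, the set $B\sim z$ uses $j$ with probability at most $\pi_j$;
- $\chi'_{i,u}\le\sum_Bz_B(\alpha_u(B)+s_u(B))$ for every $u$.

The objective is that of (LP), with $\chi'$ in place of $\chi$. This is again a linear program of polynomial size.

Let $B\sqcup S$ be the solution that Lemma 4 gives in the category. Let $\pi$ indicate the strategies of $B$, and let $\chi'_{i,u}$ indicate whether $B\cup S$ covers $u$. In the copy for $J$, move into $B$ the items of $S$ whose strategy lies in $J$. The resulting plan is fine, since its residual budget is at least $\mathbf 1-\mathbf c(B\cup S)$. All constraints hold, so the optimum is at least $(1-\varepsilon)f^*$.

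Given an optimal solution, let $J=\{j\in C_i:\pi_j>1/50\}$ in each category. Then $|J|\le50L$. The copy for this $J$ satisfies $(*)$ and has $\chi_{i,u}\ge\chi'_{i,u}$ for all $u$, as required. ∎
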